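# A Square-Root Law for the Gain from Ordering on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed linear regression, a learner chooses the order in which it predicts the labels of a pool of examples. Kontonis, Ma and Tzamos showed that the best order is hard to approximate on worst-case pools, and gave a nearly optimal efficient order for samples from the uniform distribution on the sphere. We determine how much of the gain from ordering is efficiently attainable on i.i.d. pools in general. The target is an isotropic Gaussian vector. The examples come from any distribution on the unit ball of $\mathbb R^d$ that gives negligible mass to hyperplanes, for instance any density.

Normalize the loss so that every order loses at most 1, and suppose that the best order of $n\ge d$ examples loses $L$ in expectation. For every fixed $\varepsilon>0$, we give a polynomial-time learner that loses $O(n^\varepsilon(\sqrt L+1/d))$ on a pool of $n^{O(1/\varepsilon)}$ examples. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the square root cannot be improved with any polynomial pool, and the guarantee is impossible without enlarging the pool. For nearly isotropic data and polynomial pools, a gain of $d^\alpha$ over a random order therefore yields an efficient gain of $d^{\alpha/2-\varepsilon}$, and the exponent $\alpha/2$ is optimal.

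## 1 Introduction

A learner that sees its examples in advance can arrange them so that early labels make later ones predictable. This idea underlies self-directed learning [GS94, BKM97] and curriculum learning [BLCW09]. Kontonis, Ma and Tzamos [KMT23] studied it for linear regression. We use the average-case version of their model.

**Definition 1.1 (Self-Directed Linear Regression).** The learner receives a pool $X$ of examples in the unit ball of $\mathbb R^d$, $d\ge2$. A hidden target $w^*\sim\mathcal N(0,I/d)$ is drawn. Until the pool is exhausted, the learner selects a new example $x$, predicts $\hat y$, observes $w^*\cdot x$, and pays $(\hat y-w^*\cdot x)^2$. We write $\mathcal L(\mathcal A,X)$ for the expected total loss of a learner $\mathcal A$, and set
$$\mathcal L^*(X)=\min_{\mathcal A}\mathcal L(\mathcal A,X),\qquad \mathcal L_n^*(D)=\mathbf E_{X\sim D^n}\,\mathcal L^*(X).$$

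With optimal predictions, every order loses at most 1. The *gain from ordering* of a learner is the expected loss of a random order divided by the expected loss of that learner.

The results of [KMT23] cover two extremes. For worst-case pools, the Exponential Time Hypothesis rules out approximating the best order within $d^{1/\mathrm{poly}(\log\log d)}$. For uniform samples from the sphere, taking the easiest examples first is nearly optimal, but a large gain requires exponentially many examples. Large gains from polynomial pools must come from structure in the distribution. This raises the following question.

> *Suppose that i.i.d. data from an unknown distribution admit a very good order. How much of its gain can an efficient learner obtain?*

### 1.1 Our Results

Some assumption is needed, since the distribution could be uniform on a worst-case pool. Call $D$ **$\xi$-generic** if every hyperplane through the origin has mass at most $\xi$. Every density on the ball or on the sphere is $0$-generic. Throughout, $C$ denotes an absolute constant.

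**Theorem 1.2 (Attaining the Square Root).** *There is a deterministic learner $\mathcal A$, with integer parameters $J\ge1$ and $n\ge d$, that runs in time $N^{O(J)}$ on pools of size $N$ and has the following guarantee. If $N\ge4n^2(32d)^J$ and $D$ is $N^{-3}$-generic, then*
$$\mathbf E_{X\sim D^N}\,\mathcal L(\mathcal A,X)\le C\,n^{2/J}\Big(\sqrt{\mathcal L_n^*(D)}+\frac1d\Big).$$

The learner does not know $D$, and it pays for all $N$ examples. For unit vectors we have $\mathcal L_n^*\ge1/d$, so the additive term can be dropped. Taking $J=\lceil\log_2n\rceil$ makes the leading factor constant, with quasi-polynomial time and pool size.

Call $D$ **spread** if $\mathbf E\,xx^\top\preceq(100/d)I$ and $\mathbf E\|x\|^2\ge1/100$. Isotropic distributions on the sphere are spread. On spread data a random order loses $\Theta(1)$, so the gain is the reciprocal of the loss up to constants.

**Theorem 1.3 (Hardness of Beating the Square Root).** *Fix a rational $\alpha\in(0,1]$ and $\varepsilon>0$. There are $\gamma>0$ and a polynomial-time reduction that maps a 3CNF formula $\varphi$ to a sampler for a spread, $2^{-d}$-generic distribution $D_\varphi$ in dimension $d\ge|\varphi|$, such that:*

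1. *If $\varphi$ is satisfiable, then $\mathcal L_N^*(D_\varphi)\le d^{-\alpha+\varepsilon}$ for every $N\ge d^3$.*
2. *If $\varphi$ is unsatisfiable and $d\le N\le\exp(d^\gamma)$, then $\mathcal L^*(X)\ge d^{-\alpha/2-\varepsilon}$ with probability at least $1-1/d$ over $X\sim D_\varphi^N$.*

The two theorems match at every polynomial level of gain.

**Corollary 1.4 (Square-Root Law).** *Fix $\alpha\in(0,1)$, $c\ge3$ and $\varepsilon>0$. Consider the spread, $2^{-d}$-generic distributions on which the best order of $\lceil d^c\rceil$ examples has gain at least $d^\alpha$. With polynomial time and a polynomial pool, one learner has gain $\Omega(d^{\alpha/2-\varepsilon})$ on all of them. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such learner has gain $d^{\alpha/2+\varepsilon}$ on all of them.*

We prove three further results.

- **The larger pool is necessary.** At equal pool sizes, it is hard to distinguish loss $d^{-1+\varepsilon}$ from loss $d^{-\varepsilon}$, even for generic data (Proposition 5.4).
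- **Easiest-first does not suffice.** On some densities it loses $\Omega(1)$ while the optimum is $O((\log N)/d)$ (Proposition 4.5).
- **The algorithm tolerates Gaussian label noise** when the one-dimensional marginals have bounded densities. The extra loss is at most twice an amount that every learner must pay (Theorem 4.4).

### 1.2 Our Techniques

A good order may be a long chain in which each example prepares the next. On i.i.d. data, such a chain cannot consist only of coincidences, so some step must be cheap for an inverse-polynomial fraction of the population. That fraction lies in a thin tube around a low-dimensional subspace. A larger pool contains enough points of the tube to span $\mathbb R^d$, and playing them first loses $O(\sqrt{\mathcal L_n^*})$.

To find a tube, we alternate between rescaling the data and reweighting them by their correlation with a guessed point of the tube. Each round either exposes a comparable tube or multiplies the relative weight of the hidden one.

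For the lower bound, we hide a chain that teaches the learner a subspace of dimension $d\delta^2$ at a price of about $\delta^2$ per dimension. Once this subspace is known, the rest of the pool is nearly free, so the loss is about $\delta^4$. Without the chain, one must pay a constant for each of about $d\delta^2$ dimensions, or $\delta^2$ for each of about $d$ dimensions. Either way the loss is about $\delta^2$.

### 1.3 Related Work

**Self-directed learning.** The closest work is [KMT23]. We use its reduction to the Sequential Spanning Problem, and Lemma 3.2 extends its union bound for the sphere. Its guarantees for spherical data hold at equal pool sizes and also for worst-case targets, so ours do not subsume them. For self-directed classification, see [DKTZ23, DH24].

**Subspace recovery.** Hardt and Moitra [HM13] recover a $k$-dimensional subspace containing more than a $k/d$ fraction of the points, assuming general position. Bhaskara et al. [BCPV19] handle smaller fractions for smoothed data with very small errors. Gao et al. [GSSV25] treat worst-case data consisting mostly of inliers. We need a tiny inlier fraction and a comparatively thick tube at the same time, but may return any comparable tube. Our rescaling is a regularized form of Forster's transform [For02], computed in the style of leverage-score reweighting [CLM+15]. The filtering step draws on guessing planted vertices [BCC+10] and on reweighting by squares [BKS17].

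**Monotone circuits.** Our reduction passes through a version of Minimum Monotone Satisfying Assignment [ABMP01]; see [GLRZ26] for a recent account. We prove the version we need in Appendix B. The proof combines encoding a witness by an expanding graph [Uma99, GUV09], a conjunction over a perfect hash family [Mar13], and self-composition [AR08].

## 2 Notation and Preliminaries

For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$. The *$\delta$-tube* around $V$ is $\{x:\operatorname{dist}(x,V)\le\delta\}$. Given an order $\pi=(x_1,x_2,\dots)$, the *residual* $r_t$ is the distance from $x_t$ to the span of its predecessors. The *cost* of the order is $\operatorname{cost}(\pi)=\sum_tr_t^2$. Running times suppress a factor polynomial in the bit length of the examples.

**Fact 2.1 (cf. [KMT23, Proposition 3.4]).** *A learner whose possibly adaptive order is $\pi$ loses at least $\mathbf E\operatorname{cost}(\pi)/d$. Equality holds if it predicts with the minimum-norm interpolant. Hence $\mathcal L^*(X)=\min_\pi\operatorname{cost}(\pi)/d$.*

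*Proof.* Given the history, the component of $w^*$ orthogonal to the played examples is still a centered Gaussian with variance $1/d$ in each direction. The next label therefore has conditional variance $r_t^2/d$, and the interpolant predicts its conditional mean. □

The prior in [KMT23] is uniform on the sphere. With these predictions, a fixed order has the same loss under both priors.

For spread $D$, a random order has $\mathbf E\,r_t^2\ge1/100-100(t-1)/d$. Its loss is therefore $\Theta(1)$ on pools of size at least $d$.

**Lemma 2.2.** *Let $x_1,x_2,\dots$ be points of the unit ball in the $\rho$-tube around $F$. If $\sum_tq_tq_t^\top\preceq I$, then $\sum_t\langle q_t,x_t\rangle^2\le2\dim F+2d\rho^2$. In particular, every order of these points costs at most $2\dim F+2d\rho^2$.*

*Proof.* We have $|\langle q_t,x_t\rangle|\le\|P_Fq_t\|+\rho\|q_t\|$. Also $\sum_t\|P_Fq_t\|^2\le\dim F$ and $\sum_t\|q_t\|^2\le d$. For the last statement, let $q_t$ be the Gram–Schmidt vectors, with $q_t=0$ when $r_t=0$. □

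**Lemma 2.3.** *Let $D$ be $N^{-3}$-generic and $X\sim D^N$. With probability at least $1-1/d$, every $2d$ examples of $X$ span $\mathbb R^d$.*

*Proof.* Assume $N\ge2d$, and fix $2d$ indices. If these examples do not span, then at least $d+1$ of them lie in the proper subspace spanned by their predecessors. This has probability at most $4^dN^{-3(d+1)}$. Take a union bound over at most $N^{2d}$ sets of indices. □

## 3 When Does Ordering Help?

Up to a square, the optimal loss is determined by the thinnest tube that has noticeable mass. For $p\in(0,1]$, define
$$\tau_p(D)=\inf\Big\{\frac{\dim V}{d}+\delta^2:\ \text{the $\delta$-tube around $V$ has mass at least }p\Big\}\le1.$$

**Proposition 3.1.** *For every $D$ and $n\ge d$,*
$$\mathcal L_n^*(D)\ge\tfrac1{16}\,\tau_{1/(16n^2)}(D)^2.$$
*Conversely, if $N\ge8d/p$ and $D$ is $N^{-3}$-generic, then $\mathcal L_N^*(D)\le2\tau_p(D)+2/d$.*

The lower bound rests on the following lemma.

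**Lemma 3.2.** *Let $1\le m\le n$. Suppose that the $\delta$-tube around every subspace of dimension less than $m$ has mass at most $1/(16n^2)$. With probability at least $1-2^{-m}$ over $X\sim D^n$, every sequence of $m$ distinct examples has at least $m/2$ residuals larger than $\delta$.*

*Proof.* Fix a sequence of $m$ distinct indices and a set of at least $m/2$ positions in it. Each example is independent of its predecessors. Hence the residuals at these positions are all at most $\delta$ with probability at most $(16n^2)^{-m/2}=(4n)^{-m}$. There are at most $(2n)^m$ choices of sequence and positions. □

*Proof of Proposition 3.1.* Let $\tau=\tau_{1/(16n^2)}(D)$, and assume $\tau>0$. By the definition of $\tau$, Lemma 3.2 applies with $m=\lceil\tau d/2\rceil$ and $\delta^2=\tau/2$. With probability at least $1/2$, every order therefore costs at least $m\delta^2/2\ge\tau^2d/8$.

For the converse, fix a tube of mass at least $p$. By the Chernoff bound, it contains at least $pN/2\ge2d$ examples except with probability $e^{-d}$. These span $\mathbb R^d$ except with probability $1/d$. Play them first and apply Lemma 2.2. All later residuals vanish. On the exceptional events the loss is at most 1. □

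## 4 An Efficient Learner for Generic Data

We prove Theorem 1.2 by finding a tube nearly as thin as the best one. The search alternates between two operations.

### 4.1 Rescaling and Filtering

**Lemma 4.1 (Rescaling).** *Let $x_1,\dots,x_N$ lie in the unit ball and have weights $\mu_i\ge0$ of total $W>0$. Let $\beta\ge1$ and $0<\delta\le1/2$. One can compute in polynomial time a matrix $\Sigma\succeq I$ and numbers $1\le\lambda_i\le1/(4\delta^2)$ such that the vectors $z_i=\sqrt{\lambda_i}\,\Sigma^{-1/2}x_i$ satisfy:*

1. *$\|z_i\|\le1$ for all $i$, and $\sum_i\mu_iz_iz_i^\top\preceq(W/\beta)I$.*
2. *The examples indexed by $S=\{i:\|z_i\|^2\le1/2\}$ lie in the $3\delta$-tube around a subspace of dimension at most $2\beta$.*

We call $S$ the *captured set*.

*Proof.* Let $U$ be the largest power of two with $U\delta^2\le1/4$. Start with $\lambda_i=1$ for all $i$, and maintain
$$\Sigma=I+\frac\beta W\sum_i\mu_i\lambda_ix_ix_i^\top.$$
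While some $i$ has $\lambda_i<U$ and $\|z_i\|^2=\lambda_ix_i^\top\Sigma^{-1}x_i\le1/2$, double $\lambda_i$. This stops after at most $N\log_2U$ steps. Since $\Sigma$ only increases, $\|z_i\|\le1$ holds throughout. Moreover,
$$\frac\beta W\sum_i\mu_iz_iz_i^\top=I-\Sigma^{-1}\preceq I,$$
which proves part 1.

Taking traces gives $\operatorname{tr}(I-\Sigma^{-1})\le\beta$. Hence the eigenvectors of $\Sigma$ with eigenvalue above 2 span a subspace $F$ of dimension at most $2\beta$. At termination, every $i\in S$ has $\lambda_i=U$. Since $P_{F^\perp}\preceq2\Sigma^{-1}$, such an index satisfies
$$\operatorname{dist}(x_i,F)^2\le2x_i^\top\Sigma^{-1}x_i\le1/U<8\delta^2.\qquad\square$$

**Lemma 4.2 (Filtering).** *In the setting of Lemma 4.1, let $G$ index examples in the $\delta$-tube around a subspace $V$ of dimension at most $k$, where $k\ge1$. Suppose that $\mu(G\cap S)<\mu(G)/2$. Then for some $j$, the weights $\mu_i'=\mu_i\langle z_i,z_j\rangle^2$ satisfy*
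$$\mu'(G)\ge\frac{\mu(G)}{32k},\qquad\mu'([N])\le\frac W\beta.$$

*Proof.* The second inequality holds for every $j$, by part 1 of Lemma 4.1.

For the first, let $G'=G\setminus S$ and $V'=\Sigma^{-1/2}V$. Since $\Sigma^{-1/2}$ is a contraction, every $i\in G'$ has $\operatorname{dist}(z_i,V')^2\le\lambda_i\delta^2\le1/4$. As $\|z_i\|^2>1/2$, it follows that $\|P_{V'}z_i\|^2\ge1/4$. Put $B=\sum_{i\in G'}\mu_iz_iz_i^\top$. By Cauchy–Schwarz,
$$\sum_{i,j\in G'}\mu_i\mu_j\langle z_i,z_j\rangle^2=\|B\|_{\mathrm F}^2\ge\frac{\operatorname{tr}(P_{V'}B)^2}{k}\ge\frac{\mu(G')^2}{16k}.$$
Averaging over $j\in G'$ gives an index with $\mu'(G)\ge\mu(G')/(16k)\ge\mu(G)/(32k)$. □

### 4.2 The Loss of Algorithm 1

Set
$$p=\frac1{32n^2},\qquad\ell=\lfloor p^{-1/J}\rfloor+1,\qquad\kappa=\frac{p}{2(32d)^{J-1}}.$$
The assumption on $N$ in Theorem 1.2 says exactly that $\kappa N\ge2d$.

> **Algorithm 1 (Thin Tube First).**
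>
> 1. For $k=1,\dots,\lfloor d/9\rfloor$, set $\delta^2=k/d$ and $\beta=32k\ell$, and call Search$(\mathbf 1,0)$. Stop as soon as a set $S$ is reported. If none is reported, take $S=[N]$.
> 2. Play the examples of $S$ in any order, and then the rest. Predict with the minimum-norm interpolant.
>
> **Search$(\mu,r)$.** Apply Lemma 4.1 to the weights $\mu$. If the captured set has size at least $\kappa N$, report it. Otherwise, if $r<J-1$, call Search$\big((\mu_i\langle z_i,z_j\rangle^2)_i,\,r+1\big)$ for each $j\in[N]$ that gives a nonzero weight vector.

The algorithm only uses the rational quantities $\|z_i\|^2$ and $\langle z_i,z_j\rangle^2=\lambda_i\lambda_j(x_i^\top\Sigma^{-1}x_j)^2$. It makes $O(dN^{J-1})$ calls, and bit lengths grow by a factor $\mathrm{poly}(N)$ per level. Its running time is therefore $N^{O(J)}$.

**Lemma 4.3.** *Under the assumptions of Theorem 1.2, with probability at least $1-e^{-d}$, the set $S$ has size at least $\kappa N$ and lies in the $\rho$-tube around a subspace $F$ with*
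$$\frac{\dim F}d+\rho^2\le C\,n^{2/J}\Big(\sqrt{\mathcal L_n^*(D)}+\frac1d\Big).$$

*Proof.* Let $k^*=\lfloor d\,\tau_{2p}(D)\rfloor+1$. Proposition 3.1 gives $k^*/d\le4\sqrt{\mathcal L_n^*(D)}+1/d$. If $k^*>d/9$, take $F=\mathbb R^d$ and $\rho=0$.

Otherwise, some subspace of dimension at most $k^*$ has a $\sqrt{k^*/d}$-tube of mass at least $2p$. Let $G$ index the examples in this tube. Since $2pN\ge8d$, we have $|G|\ge pN$ except with probability $e^{-d}$.

We claim that a set is reported for some $k\le k^*$. Consider the search with $k=k^*$, and follow the indices supplied by Lemma 4.2 for as long as its hypothesis holds. After $r$ such steps,
$$\mu(G)\ge\frac{pN}{(32k^*)^r},\qquad\frac{\mu(G)}{\mu([N])}\ge p\,\ell^r.$$
Since $p\ell^J>1$, the hypothesis must fail at some depth $r\le J-1$. All weights are at most 1, so at that depth the captured set has size at least $\mu(G)/2\ge\kappa N$. This proves the claim.

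By Lemma 4.1, the reported set lies in a tube with $\dim F/d+\rho^2\le(64\ell+9)k^*/d$. Finally, $\ell\le64n^{2/J}$. □

*Proof of Theorem 1.2.* Except with probability $2/d$, the conclusions of Lemmas 2.3 and 4.3 both hold. Then $S$ spans $\mathbb R^d$, so only its examples contribute to the cost, and Lemma 2.2 bounds their contribution. On the exceptional event the loss is at most 1. □

### 4.3 Noisy Labels and the Easiest-First Rule

Suppose that each observed label has independent $\mathcal N(0,\sigma^2)$ noise added to it, with $\sigma>0$ known. The loss is still measured against $w^*\cdot x$. Define the order-independent quantity
$$\mathcal I_\sigma(X)=\sigma^2\log\det\Big(I+\frac1{d\sigma^2}\sum_{x\in X}xx^\top\Big).$$

**Theorem 4.4.** *With noisy labels, every learner loses at least $\max\{\mathcal L^*(X),\mathcal I_\sigma(X)\}$ on $X$. Suppose that for every unit vector $v$, the marginal $\langle v,x\rangle$ under $D$ has density at most $H$, and that $N\ge CdH^2/\kappa^3$. Then the order of Algorithm 1, with posterior-mean predictions, has expected loss at most*
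$$2\,\mathbf E\,\mathcal I_\sigma(X)+C\,n^{2/J}\Big(\sqrt{\mathcal L_n^*(D)}+\frac1d\Big).$$

The *easiest-first* rule starts from some example and then always plays an example of smallest residual. It can miss a tube that holds half of the data.

**Proposition 4.5.** *For large $d$ and $d^2\le N\le e^{\sqrt d}$, there is a density $D$ on the unit sphere with the following properties. For all $n\ge16d$, we have $\mathcal L_n^*(D)=O((\log N)/d)$. With probability at least $0.9$ over $X\sim D^N$, easiest-first loses $\Omega(1)$ from every starting example.*

Both statements are proved in Appendix A.

## 5 Hardness of Beating the Square Root

A *rule system* consists of a finite set of nodes and rules $(u,u'\to v)$, where $u=u'$ is allowed. The *closure* $\operatorname{cl}(Z)$ is the smallest superset of $Z$ that contains the conclusion $v$ of a rule whenever it contains the premises $u,u'$. We start from the following lemma, proved in Appendix B. By padding, all formulas may be assumed sufficiently large.

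**Lemma 5.1.** *Fix $\gamma\in(0,1)$. From a 3CNF formula $\varphi$ one can construct in polynomial time a rule system with $K$ nodes, at most $2K$ rules, and a set $O$ of $M$ output nodes. Here $M\ge|\varphi|$ is a power of 4 and $K\le M^{1+\gamma}$. Moreover:*

1. *If $\varphi$ is satisfiable, then $O\subseteq\operatorname{cl}(Z)$ for some $Z$ with $|Z|\le M^\gamma$.*
2. *If $\varphi$ is unsatisfiable, then $|\operatorname{cl}(Z)\cap O|\le M^\gamma|Z|$ for every set of nodes $Z$.*

### 5.1 From Rules to Random Examples

Let $d\ge2K$ be a power of 4, let $\delta\in[1/d,1]$ be a power of 2, and let $\zeta=d^{-3}$. Identify the first $K$ coordinates of $\mathbb R^d$ with the nodes. We use a list of $O(K\log d)$ *signals*:

- $e_v$ for each node $v$, with premise $v$;
- $e_u+e_{u'}+\eta e_v$ for each rule $(u,u'\to v)$ and each $\eta\in\{\delta,2\delta,4\delta,\dots,1\}$, with premises $u,u'$.

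Let $g\in\mathbb R^d$ have independent coordinates, each uniform on $2^d$ equally spaced points from $-1/\sqrt d$ to $1/\sqrt d$. Write $g=g'+g''$, where $g'$ is the part on the node coordinates. Let $h$ be supported on $O$, with independent uniform entries $\pm1/\sqrt M$. Using fresh $g$ and $h$ each time, we form three types of examples:
$$\text{background: }\ \zeta g'+g'',\qquad\text{signal }s:\ \ s+\zeta g'+\delta g'',\qquad\text{dense: }\ h+\zeta g.$$
Dividing by 4 places them in the unit ball. This only scales costs by $1/16$, so we omit it in the cost calculations.

Every mixture of these types is $2^{-d}$-generic: given the type, $s$ and $h$, the coordinates are independent and have atoms of mass $2^{-d}$. If the background has weight at least $1-1/d$, the scaled mixture is also spread, because $\mathbf E\,gg^\top\preceq I/d$ and $\mathbf E\|g''\|^2\ge1/6$.

### 5.2 The Cost for Satisfiable Formulas

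**Lemma 5.2.** *Suppose that $\varphi$ is satisfiable and that every signal occurs in the pool. There is a sequence of cost $O(M^\gamma+K\delta^2\log d)$ that includes an example with signal $e_v$ for every $v\in O$. After this sequence, the dense examples cost at most $2M\delta^2+1$ in total.*

*Proof.* Each signal example is within $\delta$ of its signal. Call a node $v$ *learned* once an example with signal $e_v$ has been played. From then on $\operatorname{dist}(e_v,L)\le\delta$, where $L$ is the current span. First learn the set $Z$ of Lemma 5.1, at cost at most 4 per node.

Now consider a rule $(u,u'\to v)$ with $u,u'$ learned and $v$ not learned. Play its signals for $\eta=\delta,2\delta,\dots,1$ in turn. After the example for $\eta$ is played, $\operatorname{dist}(\eta e_v,L)\le3\delta$. Therefore $\operatorname{dist}(\eta e_v,L)\le6\delta$ just before it is played; for $\eta=\delta$ this is trivial. Each of these examples thus has residual at most $2\delta+6\delta+\delta=9\delta$. We then learn $v$ with residual at most $4\delta$. Repeating this learns all of $\operatorname{cl}(Z)\supseteq O$ at the stated cost.

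The span now contains $e_v+n_v$, with $\|n_v\|\le\delta$, for every $v\in O$. Play the dense examples, and let $q_t$ be their Gram–Schmidt vectors. Since $q_t\perp e_v+n_v$ and $\|h_t\|=1$,
$$\langle q_t,h_t\rangle^2\le\sum_{v\in O}\langle q_t,e_v\rangle^2=\sum_{v\in O}\langle q_t,n_v\rangle^2.$$
The sum over $t$ is at most $M\delta^2$. Hence the dense examples cost at most $2M\delta^2+2d\zeta^2$. □

### 5.3 The Cost for Unsatisfiable Formulas

We use the standard restricted isometry theorem [BDDW08, Theorem 5.2]. Let $\Phi$ be a random matrix with $m$ rows and $N'\ge m$ columns. Suppose that for each fixed unit vector $c$ and each $\eta\in(0,1)$,
$$\Pr\big[\,\big|\|\Phi c\|^2-1\big|>\eta\,\big]\le2e^{-\Omega_\eta(m)}.$$
Then there is a constant $c_0>0$ such that, with probability $1-2e^{-\Omega(m)}$, every $c$ with at most $c_0m/\log N'$ nonzero entries satisfies $\|\Phi c\|^2\ge\|c\|^2/2$.

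Consider a pool of size $N\ge d$, and draw $g_i$ and $h_i$ for every index, whatever its type. The hypothesis holds for the matrix with columns $g_i''$, after normalization, by Bernstein's inequality. It also holds for the matrix with columns $e_v$ ($v\in O$) and $h_i$. Indeed, in the expansion of $\|a+\sum_ic_ih_i\|^2$, Hoeffding's inequality controls the cross term and Bernstein's inequality controls $\|\sum_ic_ih_i\|^2$.

Thus there are integers $t_0=\Theta(d/\log N)$, with $t_0\le d$, and $t_1=\Theta(M/\log N)$ such that, with probability $1-e^{-\Omega(M)}$,
$$\Big\|\sum_ic_ig_i''\Big\|^2\ge\frac{\|c\|^2}{16}\quad\text{whenever }|\operatorname{supp}c|\le t_0,\tag{1}$$
$$\Big\|a+\sum_ic_ih_i\Big\|^2\ge\frac{\|a\|^2+\|c\|^2}2\quad\text{whenever }a\in\mathbb R^K,\ \ |\operatorname{supp}a\cap O|+|\operatorname{supp}c|\le t_1.\tag{2}$$
The coordinates of $a$ outside $O$ need no restriction in (2), since every $h_i$ vanishes there.

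Fix any order $x_1,x_2,\dots$ of the pool. We define sets of nodes $A_t$, starting from $A_0=\emptyset$. Step $t$ is *unpaid* if $x_t$ is a signal example whose premises all lie in $A_{t-1}$, and *paid* otherwise. Let $A_t$ be the closure of the premises of the paid signal examples up to time $t$. Since $A_t$ is closed, it contains the support of every signal played up to time $t$. Put $T=\lfloor t_1/(3M^\gamma)\rfloor$.

**Lemma 5.3.** *Suppose that $\varphi$ is unsatisfiable and that (1) and (2) hold. Let $t\le t_0$, and suppose that at most $T$ of the first $t$ steps are paid. Then $r_t\ge\delta/8$. If step $t$ is paid, then $r_t\ge1/8$.*

*Proof.* The residual $r_t$ is the norm of some $y=\sum_{i\le t}c_ix_i$ with $c_t=1$. Let $a=\sum_{\text{signal}}c_is_i$, and write $y=y'+y''+\zeta\sum_ic_ig_i'$, where
$$y'=a+\sum_{\text{dense}}c_ih_i,\qquad y''=\sum_ic_ib_ig_i'',$$
and $b_i$ is $1$, $\delta$ or $\zeta$ according to the type of $x_i$.

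The vector $a$ is supported on $A_t$, and Lemma 5.1 gives $|A_t\cap O|\le2TM^\gamma$. There are at most $T$ dense steps. Hence (2) applies to $y'$, and (1) applies to $y''$. These two vectors are orthogonal, so $\|y'+y''\|\ge E/4$, where
$$E^2=\|a\|^2+\sum_{\text{non-signal}}c_i^2+\delta^2\sum_{\text{signal}}c_i^2\ \ge\ \delta^2\|c\|^2.$$
The remaining term of $y$ has norm at most $\zeta\sqrt d\,\|c\|\le E/8$. Therefore $r_t\ge E/8\ge\delta/8$.

If $x_t$ is not a signal example, then $E\ge|c_t|=1$. If it is a paid signal example, it has a premise outside $A_{t-1}$. All earlier signals vanish on that coordinate, so $E\ge\|a\|\ge1$. □

### 5.4 Proof of Theorem 1.3

*Proof of Theorem 1.3.* Apply Lemma 5.1 with a positive $\gamma\le\min\{\alpha,\varepsilon\}/10$. Let $d$ be the least power of 4 with $d^{1-\alpha/2}\ge M$. Then $M=\Theta(d^{1-\alpha/2})$ and $K\le d^{1-\alpha/2+\gamma}\le d/2$. Choose $\delta$ with $\delta^2=\Theta(d^{-\alpha/2})$. The distribution $D_\varphi$ draws a dense example with probability $1/(2d)$, an example with a uniformly random signal with probability $1/(2d)$, and a background example otherwise.

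Suppose that $\varphi$ is satisfiable. With probability $1-O(1/d)$, the first $d^3$ samples contain every signal and at least $2d$ dense examples, and the latter span $\mathbb R^d$ by Lemma 2.3. Lemma 5.2 then gives an order of the whole pool with cost
$$O(M^\gamma+K\delta^2\log d)=O(d^{1-\alpha+\gamma}\log d).$$
This proves part 1.

Suppose that $\varphi$ is unsatisfiable and $\log N\le d^\gamma$. In any order, either $T$ of the first $t_0$ steps are paid, or Lemma 5.3 applies to all $t_0$ of them. When (1) and (2) hold, every order therefore costs at least
$$\tfrac1{64}\min\{T,\ t_0\delta^2\}=\Omega(d^{1-\alpha/2-2\gamma}).$$
This proves part 2. □

*Proof of Corollary 1.4.* The algorithmic statement follows from Theorem 1.2 with $n=\lceil d^c\rceil$ and $J=\lceil2c/\varepsilon\rceil$.

Suppose that some efficient learner has gain $d^{\alpha/2+\varepsilon}$ on the whole class. Choose a rational $\alpha'$ with $\alpha<\alpha'<\min\{1,\alpha+\varepsilon\}$, and apply Theorem 1.3 with parameters $\alpha'$ and $\varepsilon'=(\alpha'-\alpha)/4$. Draw a pool from $D_\varphi$ and draw a target. Simulate the learner, supplying labels to polynomial precision, and compute the cost of its order.

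If $\varphi$ is satisfiable, then $D_\varphi$ belongs to the class. By Fact 2.1 and Markov's inequality, the cost is $O(d^{1-\alpha/2-\varepsilon})$ with probability at least $0.9$. If $\varphi$ is unsatisfiable, then with probability at least $1-1/d$ every order costs at least $d^{1-\alpha/2-3\varepsilon/4}$. This decides 3SAT in randomized polynomial time. □

Changing the mixture weights shows why Theorem 1.2 needs a larger pool. The proof is in Appendix B.

**Proposition 5.4.** *For every $\varepsilon>0$, there is a polynomial-time reduction from 3SAT to samplers for spread, $2^{-d}$-generic distributions $D$ with the following property for $n=d^3$. Satisfiable formulas give $\mathcal L_n^*(D)\le d^{-1+\varepsilon}$. Unsatisfiable formulas give $\mathcal L^*(X)\ge d^{-\varepsilon}$ with probability $1-o(1)$ over $X\sim D^n$.*

## 6 Conclusion

For generic i.i.d. data and a Gaussian target, a small loss is possible with a polynomial pool exactly when an inverse-polynomial fraction of the population is nearly low-dimensional. Playing such a subpopulation first is a curriculum with two stages. Longer curricula can be quadratically better, but no efficient learner can guarantee that improvement unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We leave open whether the same law holds for worst-case targets, and whether the factor $n^{\varepsilon}$ can be removed in polynomial time.

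## A Missing Proofs from Section 4

### A.1 Learning with Noisy Labels

*Proof of Theorem 4.4.* After $t$ steps of any learner, the posterior covariance is
$$\Gamma_t=\Big(dI+\sigma^{-2}\sum_{i\le t}x_ix_i^\top\Big)^{-1}.$$
Put $v_t=x_t^\top\Gamma_{t-1}x_t$. The expected loss is at least $\mathbf E\sum_tv_t$, with equality for posterior-mean predictions. The matrix determinant lemma gives
$$\sum_t\sigma^2\log(1+v_t/\sigma^2)=\mathcal I_\sigma(X).$$
Hence $\sum_tv_t\ge\mathcal I_\sigma(X)$. Also $v_t\ge r_t^2/d$, which completes the lower bound.

For the upper bound, let $q_t=\sqrt{d/(\sigma^2+v_t)}\,\Gamma_{t-1}x_t$. By the Sherman–Morrison formula, $q_tq_t^\top=d(\Gamma_{t-1}-\Gamma_t)$, so $\sum_tq_tq_t^\top\preceq I$. Moreover,
$$v_t=\frac{\sigma^2v_t}{\sigma^2+v_t}+\frac{v_t^2}{\sigma^2+v_t}\le\sigma^2\log\Big(1+\frac{v_t}{\sigma^2}\Big)+\frac{\langle q_t,x_t\rangle^2}d.$$
The first terms sum to $\mathcal I_\sigma(X)$. The second terms always sum to at most 1, so events of probability $O(1/d)$ may be ignored. Lemmas 2.2 and 4.3 bound the sum of the second terms over $S$. Their sum over the remaining steps is at most $\operatorname{tr}\Gamma_{|S|}$.

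Let $\theta=\kappa/(8H)$. Every slab $\{x:|\langle v,x\rangle|\le\theta\}$ with $\|v\|=1$ has mass at most $\kappa/4$. Slabs have VC dimension $O(d)$, so with probability at least $1-1/d$ each of them contains at most $\kappa N/2$ examples. Then $\sum_{i\in S}x_ix_i^\top\succeq(\kappa N\theta^2/2)I\succeq I$. With $u=1/(d\sigma^2)$, this gives
$$\operatorname{tr}\Gamma_{|S|}\le d\sigma^2\frac u{1+u}\le d\sigma^2\log(1+u)\le\mathcal I_\sigma(X).\qquad\square$$

### A.2 The Loss of Easiest-First

*Proof of Proposition 4.5.* Let $k=\lceil C\log N\rceil$, and write $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^k\oplus\mathbb R^{d-k-1}$. Let $h$ and $g$ be uniform unit vectors in the second and third summands. With equal probabilities, draw a *useful* example $(e_0+h)/\sqrt2$ or a *decoy* $\sqrt{1-10^{-4}}\,e_0+g/100$. With probability at least $0.99$, there are at least $d$ decoys and all pairs of sampled vectors $h,h'$ have $|\langle h,h'\rangle|\le1/5$.

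If the first example is useful, then every decoy has squared residual below $0.51$, while every other useful example has squared residual at least $0.64$. So a decoy is played by the second step. From then on, decoys have residual at most $0.02$. Unplayed useful examples have residual above $0.69$ as long as at most one useful example has been played. The rule therefore plays at least $\lfloor d/2\rfloor$ consecutive decoys.

The residual of a decoy is at least $1/100$ times the distance from its vector $g$ to the span of the earlier vectors $g$. Under the law of $g$, the $\frac12$-tube around a subspace of dimension at most $d/2$ has mass $e^{-\Omega(d)}\le1/(16N^2)$. By Lemma 3.2, these decoys cost $\Omega(d)$ with probability $1-o(1)$.

To obtain a density, replace each example by a uniform point of the spherical cap of radius $\zeta$ around it. The sequences of examples considered above are almost surely linearly independent, so the relevant residuals converge as $\zeta\to0$. The conclusion thus holds with probability at least $0.9$ for a sufficiently small $\zeta\le1/d$. Half of the mass lies in the $\zeta$-tube around $\mathbb Re_0\oplus\mathbb R^k$, so Proposition 3.1 gives $\mathcal L_n^*(D)=O(k/d)$ for $n\ge16d$. □

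## B Missing Proofs from Section 5

### B.1 Constructing the Rule System

We prove Lemma 5.1 in two steps. The first builds a monotone circuit with a large gap in the number of inputs needed to satisfy it. The second arranges copies of this circuit so that the gap survives when internal gates can also be switched on.

**Claim B.1.** *Fix $\eta\in(0,1)$. From $\varphi$ one can construct in polynomial time a monotone circuit with $Q\ge|\varphi|$ inputs, where $Q$ is a power of 2, with the following properties. If $\varphi$ is satisfiable, the circuit accepts some set of at most $Q^\eta$ inputs. Otherwise, it rejects every set of fewer than $Q^{1-\eta}$ inputs.*

*Proof of Claim.* We use the following result [GUV09, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_q$, and let $h,s$ be positive integers. For a polynomial $y$ of degree less than $m$ and $j\in\mathbb F_q$, put
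$$\Psi_j(y)=\big((y^{h^i}\bmod E)(j)\big)_{i=0}^{s-1}\in\mathbb F_q^s,\qquad\Psi(y)=\{(j,\Psi_j(y)):j\in\mathbb F_q\}.$$
Then every set $Y$ of at most $h^s$ such polynomials satisfies
$$\Big|\bigcup_{y\in Y}\Psi(y)\Big|\ge\big(q-(m-1)(h-1)s\big)|Y|.$$

Add unused variables so that their number $m\ge|\varphi|$ is a power of 2. View assignments $y\in\mathbb F_2^m$ as polynomials. Let $s$ be a large constant, and set
$$h=m^s,\qquad q=m^{s+2},\qquad B=h^s,\qquad Q=q^{s+1}.$$
For large $s$ we have $B\ge Q^{1-\eta}$ and $(m+1)q\le Q^\eta$. In characteristic 2, a polynomial $E$ can be found in deterministic polynomial time. Since $h$ is a power of 2, each $\Psi_j$ is $\mathbb F_2$-linear.

The inputs of the circuit are indexed by the $Q$ pairs $(j,b)\in\mathbb F_q\times\mathbb F_q^s$. The expansion factor above is at least 1. Hence, for any set $Z$ of fewer than $B$ inputs, the list
$$\Lambda(Z)=\{y\in\mathbb F_2^m:\Psi(y)\subseteq Z\}$$
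has fewer than $B$ elements.

A *feature* is one of the maps $\Psi_j$, or the restriction $f_R$ of an assignment to the variables of a clause $R$. All features are linear and have ranges of polynomial size. Let $\mathbb F$ be the smallest field of characteristic 2 with more than $m(m+1)^2B^2$ elements. For $\theta\in\mathbb F$, let $\chi_\theta(y)=\sum_{t=1}^my_t\theta^t$.

For each $\theta$, define the following gates. Here $v\in\mathbb F$, $f$ is a feature, and $b$ is a value of $f$. The gate $P_0(v,f,b)$ is the disjunction of all inputs if $v=0$ and $b=0$, and is false otherwise. For $0\le t<m$, set
$$G_t(v)=\bigwedge_{j}\bigvee_b\big[P_t(v,\Psi_j,b)\wedge\mathrm{input}(j,b)\big],$$
$$P_{t+1}(v,f,b)=\bigvee_{c\in\{0,1\}}\big[G_t(v+c\theta^{t+1})\wedge P_t\big(v+c\theta^{t+1},f,\,b+cf(e_{t+1})\big)\big].$$
The output of the circuit is
$$\bigwedge_\theta\ \bigvee_v\ \bigwedge_{R}\ \bigvee_{b\text{ satisfies }R}P_m(v,f_R,b).$$
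The circuit has polynomial size.

Suppose that $y$ satisfies $\varphi$. Let $y^t$ be $y$ with all coordinates after the $t$-th set to zero, and let $Z=\bigcup_{t=0}^m\Psi(y^t)$. By induction on $t$, the gate $P_t(\chi_\theta(y^t),f,f(y^t))$ is true for all $\theta$ and $f$. So the circuit accepts $Z$, and $|Z|\le(m+1)q\le Q^\eta$.

Conversely, suppose that the circuit accepts a set $Z$ with $|Z|<B$. Let
$$Y=\{0\}\cup\{y+ce_t:\ y\in\Lambda(Z),\ c\in\{0,1\},\ t\in[m]\},$$
so that $|Y|\le(m+1)B$. Two distinct assignments collide under $\chi_\theta$ for at most $m$ values of $\theta$. We may therefore fix a $\theta$ for which $\chi_\theta$ is injective on $Y$.

We show by induction that if $P_t(v,f,b)$ is true, then some $y\in Y$ has $\chi_\theta(y)=v$ and $f(y)=b$. For $t=0$, take $y=0$. Now let $P_{t+1}(v,f,b)$ be true through the choice $c$, and put $v'=v+c\theta^{t+1}$. By induction and injectivity, all true gates $P_t(v',\cdot,\cdot)$ describe the same $y\in Y$. Since $G_t(v')$ is true, $\Psi(y)\subseteq Z$, that is, $y\in\Lambda(Z)$. Thus $y+ce_{t+1}$ belongs to $Y$, and by linearity it has hash $v$ and feature value $b$.

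Since the output is true, there is a value $v$ for which every clause $R$ has a true gate $P_m(v,f_R,b)$ with $b$ satisfying $R$. All these gates describe the same $y\in Y$. Hence $y$ satisfies $\varphi$. ◇

*Proof of Lemma 5.1.* Apply Claim B.1 with $\eta=\gamma/2$, and convert the circuit to fan-in two. A conjunction becomes one rule and a disjunction becomes two. A false gate becomes a node with no rule.

Let $a$ be a large even constant. Create nodes $(i,z)$ for $0\le i\le a$ and $z\in[Q]^a$. For each $i\in[a]$ and each line $\ell\subseteq[Q]^a$ parallel to the $i$-th axis, add a copy of the circuit. Its inputs are the nodes $(i-1,z)$ with $z\in\ell$, indexed by $z_i$. Add a rule from its output gate to each node $(i,z)$ with $z\in\ell$. Let $O$ be layer $a$. Then $M=Q^a$ is a power of 4, and $K\le(2a+1)Q^{a+O_\eta(1)}\le M^{1+\gamma}$ for large $a$.

Suppose that the circuit accepts a set $Z_0$ with $|Z_0|\le Q^\eta$. Let $Z=\{0\}\times Z_0^a$, which has size at most $M^\gamma$. By induction, $\operatorname{cl}(Z)$ contains $\{i\}\times[Q]^i\times Z_0^{a-i}$ for every $i$. In particular, it contains $O$.

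Suppose that $\varphi$ is unsatisfiable. Let $Z$ be any set of nodes, and let $n_i$ count the nodes of layer $i$ in $\operatorname{cl}(Z)$. The output of a copy lies in the closure only if one of its gates belongs to $Z$, or at least $Q^{1-\eta}$ of its inputs lie in the closure. Copies in the same layer have disjoint inputs. Therefore
$$n_0\le|Z|,\qquad n_i\le Q|Z|+Q^\eta n_{i-1}.$$
It follows that $n_a\le(a+1)Q^{1+\eta a}|Z|\le M^\gamma|Z|$ for large $a$. □

### B.2 Hardness at Equal Pool Sizes

*Proof of Proposition 5.4.* Apply Lemma 5.1 with a rational $0<\gamma\le\min\{1,\varepsilon\}/10$. Let $d$ be the least power of 4 with $d\ge M^{1+2\gamma}$, and set $\delta=1/d$ and $n=d^3$. Give each signal $e_v$ with $v\in O$ probability $4d/(Mn)$, and give every other signal probability $(\log_2d)^2/n$. Assign the remaining mass, which exceeds $1-1/d$, to the background. With probability $1-O(1/d)$, the number of occurrences of every signal is within a factor 2 of its mean.

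Suppose that $\varphi$ is satisfiable. Play the sequence of Lemma 5.2, followed by all remaining examples with signals $e_v$, $v\in O$. Each of the latter has residual at most $2\delta$. The pool has at least $2d$ examples with these signals, and they span $\mathbb R^d$ except with probability $1/d$, by Lemma 2.3. The total cost is $O(M^\gamma)$, so $\mathcal L_n^*(D)\le d^{-1+\varepsilon}$.

Suppose that $\varphi$ is unsatisfiable. Let $T'=\lfloor M^{1-2\gamma}\rfloor\le T$. Assume that fewer than $T'$ of the first $t_0$ steps of some order are paid. Then $|A_{t_0}\cap O|\le2M^{1-\gamma}$, so the number of unpaid steps among them is at most
$$2M^{1-\gamma}\cdot\frac{8d}M+O(K\log^3d)=O(dM^{-\gamma}\log^3d).$$
Both this number and $T'$ are $o(t_0)$, since $t_0=\Theta(d/\log d)$. This is a contradiction. Every order therefore has at least $T'$ paid steps among its first $t_0$. By Lemma 5.3, its cost is $\Omega(T')=\Omega(d^{1-4\gamma})$, which exceeds $d^{1-\varepsilon}$ for large $d$. □
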